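# Uniform Pole Placement for Strongly Structurally Controllable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each member of a strongly structurally controllable family admits arbitrary pole placement. We ask whether a single formula for the gain can serve the whole family. For zero/nonzero/arbitrary patterns, the answer involves the least number $f$ of nodes that color themselves in the second colorability test of Jia, van Waarde, Trentelman and Camlibel. We construct a static state feedback that assigns any characteristic polynomial with at least $f$ real roots. The gain is polynomial in the system entries and in the reciprocals of the entries declared nonzero. In particular, real poles can always be placed in this way, and for $f=0$ we obtain uniform versions of Heymann's lemma and Ackermann's formula. Non-real poles are subject to a topological obstruction. For every $f\geq1$ we give a three-input system in which a polynomial can be assigned by a continuous real static gain if and only if it has at least $f$ real roots.

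**Index Terms**—Strong structural controllability, pattern matrices, pole placement, systems over rings.

## I. Introduction

The linear system
$$\dot x=Ax+Bu \tag{1}$$
is controllable exactly when state feedback $u=Kx$ can give it any characteristic polynomial [1]. In many applications only a pattern of $A$ and $B$ is fixed in advance. Jia, van Waarde, Trentelman and Camlibel [2] consider patterns whose entries are zero, nonzero or arbitrary. They show that two graph coloring tests decide whether all systems with a given pattern are controllable.

If the tests succeed, every member of the family has a pole placing gain. Gain scheduling and adaptive control need more, namely a rule that computes the gain from the entries and has no singularities on the family.

**Example 1.** Consider
$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1,\qquad \dot x_4=x_3+\beta x_2,$$
where the link $\beta$ may be absent. For $\beta\ne0$, the usual canonical form treats $x_3$ and $x_4$ as double integrators, and the resulting gain divides by $\beta$. At $\beta=0$ the controllability indices jump from $(2,2)$ to $(3,1)$. Nevertheless, the feedback
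$$u_1=x_2,\qquad u_2=-q_0(x_4-\beta x_1)-q_1x_3-q_2x_1-q_3x_2$$
assigns $s^4+q_3s^3+q_2s^2+q_1s+q_0$ for every $\beta$.

Does strong structural controllability always yield such a formula? The answer turns on a feature of the color change rule in [2] that ordinary zero forcing lacks: a white node may color itself. Let $f$ be the least number of such steps in the second test. This paper makes three contributions.

1. We construct one feedback formula that assigns all polynomials with at least $f$ real roots. It divides only by entries that the pattern declares nonzero.
2. We deduce that strong structural controllability is equivalent to the existence of such a formula for real poles. If $f=0$, all polynomials are covered, and the whole family can be reduced to one input.
3. For every $f\ge1$ we give a three-input system in which no polynomial with fewer than $f$ real roots can be assigned, even by a merely continuous gain. For $f=1$, four states and two inputs suffice.

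All feedback in this paper is real and static, and the gain may depend on the values of the entries. We do not study robust control by a fixed gain.

Section II contains preliminaries and Section III states the problem. The results are given in Section IV, compared with earlier work in Section V, and proved in Section VI. Section VII concludes.

## II. Preliminaries

We write $e_j$ for the $j$th standard basis vector. Roots are counted with multiplicity.

Let $\mathcal A\in\{0,*,?\}^{n\times n}$ and $\mathcal B\in\{0,*,?\}^{n\times m}$. The *pattern class* $\mathcal P$ consists of the real pairs $(A,B)$ whose entries vanish at the positions marked $0$ and are nonzero at those marked $*$. As in [2], we call $(\mathcal A,\mathcal B)$ *controllable* if every pair in $\mathcal P$ is controllable.

The graph of an $n\times(n+m)$ pattern $\mathcal M$ has nodes $1,\dots,n+m$. It has an edge from $j$ to $i$ when $\mathcal M_{ij}\neq0$, and the edge is *solid* when $\mathcal M_{ij}=*$. All nodes start white. If $i$ is the only white out-neighbor of $j$ and the edge is solid, then $j$ may color $i$ black, written $j\to i$. A *coloring* is a sequence of such steps that turns $1,\dots,n$ black.

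Let $\bar{\mathcal A}$ agree with $\mathcal A$ off the diagonal, with $\bar{\mathcal A}_{ii}=*$ if $\mathcal A_{ii}=0$ and $\bar{\mathcal A}_{ii}=\,?$ otherwise. Denote the graphs of $[\mathcal A\ \ \mathcal B]$ and $[\bar{\mathcal A}\ \ \mathcal B]$ by $G$ and $\bar G$.

**Theorem 2 ([2]).** The system $(\mathcal A,\mathcal B)$ is controllable if and only if both $G$ and $\bar G$ have a coloring.

## III. Problem formulation

**Definition 3.** A real monic polynomial $p$ of degree $n$ is *continuously assignable* for $(\mathcal A,\mathcal B)$ if there is a continuous map $K:\mathcal P\to\mathbb R^{m\times n}$ with
$$\det\big(sI-A-BK(A,B)\big)=p(s)\quad\text{for all }(A,B)\in\mathcal P .$$

To describe formulas, regard the entries of $A$ and $B$ at the $*$ and $?$ positions as independent indeterminates. Let $\mathcal R$ be the ring of integer polynomials in these indeterminates and in the reciprocals of the $*$ entries. A matrix over $\mathcal R$ defines a continuous function on all of $\mathcal P$.

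**Problem 4.** Which polynomials does controllability of $(\mathcal A,\mathcal B)$ guarantee to be continuously assignable? When can the gain be taken polynomial in the desired poles or coefficients, with coefficients in $\mathcal R$?

## IV. Main results

Our answer uses the following quantity.

**Definition 5.** The *self-coloring number* of a controllable system $(\mathcal A,\mathcal B)$ is the least number of steps $i\to i$ in a coloring of $\bar G$.

**Theorem 6.** Let $(\mathcal A,\mathcal B)$ be controllable, and suppose that $\bar G$ has a coloring with $f$ steps of the form $i\to i$. Put $d=n-f$ and $q(s)=s^d+q_{d-1}s^{d-1}+\dots+q_0$. There is an $m\times n$ matrix $K$ over $\mathcal R[\lambda_1,\dots,\lambda_f,q_0,\dots,q_{d-1}]$ such that
$$\det(sI-A-BK)=q(s)\prod_{j=1}^f(s-\lambda_j). \tag{2}$$
The $q_i$ occur in at most one row of $K$, and they occur affinely.

Hence every real monic polynomial of degree $n$ with at least $f$ real roots is continuously assignable. Any coloring can be used, so the minimum in Definition 5 need not be computed.

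**Corollary 7.** The system $(\mathcal A,\mathcal B)$ is controllable if and only if there is a matrix $K$ over $\mathcal R[\lambda_1,\dots,\lambda_n]$ with $\det(sI-A-BK)=\prod_{j=1}^n(s-\lambda_j)$.

**Corollary 8.** Let $(\mathcal A,\mathcal B)$ be controllable with self-coloring number zero. This number is zero, in particular, if $\mathcal A$ has no zero on its diagonal. Then every real monic polynomial of degree $n$ is continuously assignable. Moreover, there are a matrix $K_0$ over $\mathcal R$ and an index $l$ such that $(A+BK_0,Be_l)$ is controllable for all $(A,B)\in\mathcal P$.

One self-coloring can already destroy this conclusion.

**Theorem 9.** The system
$$\mathcal A=\begin{bmatrix}0&0&0&0\\ *&?&*&0\\ 0&*&?&0\\ 0&0&0&0\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}*&0\\ ?&0\\ ?&*\\ 0&*\end{bmatrix}$$
is controllable with self-coloring number one. For every continuous $K:\mathcal P\to\mathbb R^{2\times4}$, the matrix $A+BK(A,B)$ has a real eigenvalue for some $(A,B)\in\mathcal P$.

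The number of unavoidable real poles can be arbitrarily large, even with three inputs.

**Theorem 10.** For every $f\ge1$ there is a controllable structured system with $5f+2$ states, three inputs and self-coloring number $f$ that has the following property. A real monic polynomial of degree $5f+2$ is continuously assignable if and only if it has at least $f$ real roots.

**Remark 11.** For the systems in Theorems 9 and 10, formula (2) covers every polynomial that any continuous gain can assign. We do not claim this for every pattern. Also, the number of real roots has the parity of $n$, and $n-f$ is even in Theorem 10. Whether $f-1$ real roots always suffice when $n-f$ is odd is settled here only for $f=1$, negatively, by Theorem 9.

## V. Discussion of existing results

### A. Structured systems

The criteria in [2]–[5] certify controllability of each member of a family, and [2] also characterizes stabilizability of each member. These results do not address how a gain depends on the member.

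The networks of [4] have $?$ on the whole diagonal. Corollary 8 therefore applies to all of them whenever the leaders form a zero forcing set. In the second condition of [5], steps $i\to i$ are allowed at nodes without a loop, and these are the steps counted in Definition 5.

In our construction, ordinary steps and self-colorings act as backstepping and forwarding, respectively. Combining these two operations is the idea of the interlaced designs in [6].

### B. Families of systems

The closest work concerns pole placement over rings. Reachable systems over a principal ideal domain, such as one-parameter polynomial families, are pole assignable [7]. This fails over $\mathbb Z[x]$ and $\mathbb R[x,y]$ [8], and over the continuous real functions on a manifold of dimension at least two [9]. Positive results for several parameters typically assume constant Kronecker indices (see [10]) or use dynamic feedback [11]. Recently, Schönlein and Wirth [12] proved parameter versions of Heymann's lemma for complex families that have constant Hermite indices or are parametrized by an interval or a circle.

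Theorem 6 uses static feedback, allows any number of parameters, and permits the indices to jump. It is not a property of the ring alone: if the pattern has a $?$ entry, then $\mathbb Z[x]$ is a retract of $\mathcal R$, so the counterexample of [8] persists over $\mathcal R$.

Topological obstructions, and the gap between assigning real poles and assigning coefficients, are known for general families [8], [13]. In a pattern class, however, all entries vary independently and every connected component is convex. Theorems 9 and 10 show that an obstruction survives in this setting and can force any prescribed number of poles to be real.

Several tools below are borrowed. Lemma 12 is a ring version of the description of feedback in [14]. The root count for Theorem 9 is a Cauchy index argument in the spirit of [15]. The proof of Theorem 10 uses the Hermite stratification of controllable pairs [16] and the idea of filtering a loop space by the determinantal degree of polynomial matrices [17].

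## VI. Proofs

### A. Proof of Theorem 6

Let $R$ be an integral domain. A matrix over the Laurent series ring $R((s^{-1}))$ is *proper* if it contains no positive powers of $s$, and *strictly proper* if it contains only negative powers. For $m\times m$ matrices, write $X\sim Y$ if $X=gY$ with $g-I$ strictly proper. This equivalence relation is preserved by right multiplication, and by left multiplication with elements of $GL_m(R)$.

**Lemma 12.** Let $L=[\,sI-A\ \ {-B}\,]$ be right invertible over $R[s]$. Let the $m$ columns of $Z=\begin{bmatrix}N\\ D\end{bmatrix}$ be a basis of its kernel, with $D$ square. There is a unit $\epsilon\in R$ such that
$$\det(D-KN)=\epsilon\det(sI-A-BK)\quad\text{for all }K\in R^{m\times n}. \tag{3}$$
Every polynomial matrix $D'\sim D$ equals $D-KN$ for some such $K$. Each row of $K$ is an affine function of the same row of $D'$.

*Proof.* If $LL^+=I$, then $[L^+\ \ Z]$ is invertible over $R[s]$, so its determinant $\epsilon$ is a unit of $R$. Multiplying it on the left by $\begin{bmatrix}sI-A&-B\\ -K&I\end{bmatrix}$ gives (3). In particular, $D$ is invertible over $R((s^{-1}))$.

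Choose polynomial $U,V$ with $UN+VD=I$. Define $K$ by the division $(D-D')U=Y(sI-A)+K$. Since $(sI-A)N=BD$, we get $D-D'=KN+Y'D$ with $Y'$ polynomial. But
$$Y'=(I-D'D^{-1})-K(sI-A)^{-1}B$$
is strictly proper. Hence $Y'=0$. ∎

Let $\mathcal W_j$ be the set of matrices $W$ such that $W-se_je_j^T$ is proper, with a constant term that agrees with $I$ outside row $j$ and column $j$. For example, $S=\operatorname{diag}(s,1,\dots,1)$ belongs to $\mathcal W_1$.

**Lemma 13.** Let $W\in\mathcal W_j$ and $X\sim P$. There are $a_i\in R$, $i\ne j$, with the following property. Choose any $\lambda\in R$ and $b_i\in R$, $i\neq j$. Let $T$ agree with $I$ outside row and column $j$, and let
$$T_{ji}=a_i,\qquad T_{ij}=b_i,\qquad T_{jj}=s-\lambda+\sum_{i\ne j}a_ib_i .$$
Then $WX\sim TP$ and $\det T=s-\lambda$.

*Proof.* Write $X=gP$. Then $Wg\in\mathcal W_j$, and we let $a_i$ be the constant term of its $(j,i)$ entry. The matrix $Wg-T$ is proper, and its constant term is supported in column $j$. List the index $j$ first, and collect the $a_i$ in a row $a$ and the $b_i$ in a column $b$. Then $\det T=s-\lambda$ and
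$$T^{-1}=\begin{bmatrix}0&0\\0&I\end{bmatrix}+\frac1{s-\lambda}\begin{bmatrix}1\\-b\end{bmatrix}\begin{bmatrix}1&-a\end{bmatrix}.$$
Thus $(Wg-T)T^{-1}$ is strictly proper, that is, $Wg\sim T$. ∎

The next lemma converts the two colorings into a factorization.

**Lemma 14.** Under the assumptions of Theorem 6, the hypotheses of Lemma 12 hold over $\mathcal R$, with
$$D=Q_0W_d\cdots W_1\Pi,\qquad \Pi=Q_1S\,Q_2S\cdots Q_fS. \tag{4}$$
Here $W_t\in\mathcal W_{j_t}$ for some indices $j_t$, each $Q_i\in GL_m(\mathcal R)$, and $Q_0$ is a permutation matrix times a diagonal matrix.

*Proof.* Number the steps $c_t\to r_t$ of the coloring of $\bar G$ backwards, so that $t=1$ is the last step. The nonzero entries of $L$ correspond to the edges of $\bar G$. Hence $L_{r_\tau c_t}=0$ for $\tau<t$. The entry $L_{r_tc_t}$ is a unit if $c_t\ne r_t$, and equals $s$ if $c_t=r_t$.

The $c_t$ are distinct. Let $V_0$ consist of the other $m$ columns, and put $V_t=V_0\cup\{c_1,\dots,c_t\}$. Rows $r_1,\dots,r_t$ of $L$ are supported in $V_t$. In particular, $r_t\in V_t$. Let $L_t$ be the submatrix with these rows and columns.

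A coloring of $G$ gives an $n\times n$ submatrix of $L(0)$ that is triangular after reordering, with units on its diagonal. Restricting to rows $r_1,\dots,r_t$ and their pivot columns shows that
$$L_t(0)\text{ has an invertible }t\times t\text{ submatrix.} \tag{5}$$
So one maximal minor of $L_t$ has a unit as constant term. The minor on columns $c_1,\dots,c_t$ is a unit times a power of $s$. These two minors generate the unit ideal of $\mathcal R[s]$, so $L_t$ is right invertible. Consequently, a basis of $\ker L_t$ evaluates at $s=0$ to a basis of $\ker L_t(0)$.

We construct bases $Z_t$ of $\ker L_t$, starting from $Z_0=I$. If $c_t\ne r_t$, equation $r_t$ can be solved for the new variable. This appends one row to $Z_{t-1}$.

If $c_t=r_t$, equation $r_t$ reads $sz=h(s)v$, where $z$ is the new variable and $v$ is the coordinate vector with respect to $Z_{t-1}$. Column $c_t$ of $L_t(0)$ is zero. By (5), the remaining columns define a surjection whose kernel is free of rank $m-1$. The same therefore holds for $h(0):\mathcal R^m\to\mathcal R$. Choose $Q\in GL_m(\mathcal R)$ with $h(0)Q=e_1^T$. Then $s$ divides $hv$ exactly when $v\in QS\,\mathcal R[s]^m$. We obtain $Z_t$ by appending the row $s^{-1}hQS$ to $Z_{t-1}QS$.

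Put $Z=Z_n$. Let $D_t$ consist of the $m$ rows of $Z$ indexed by $V_t\setminus\{r_1,\dots,r_t\}$. Then $D_0$ has the form $\Pi$ in (4), and $D_n=D$ up to row order. After reordering columns, $L_t$ has the form $[\,sI-A_t\ \ {-B_t}\,]$. Thus rows $r_1,\dots,r_t$ of $Z$ are strictly proper combinations of the rows of $D_t$.

If $c_t=r_t$, then $D_t=D_{t-1}$. Otherwise $D_t$ arises from $D_{t-1}$ by replacing row $r_t$ of $Z$, say in position $j$, by row $c_t$. By equation $r_t$, the new row is, up to a unit, $s$ times the old row plus a proper combination of the rows of $D_{t-1}$. So $D_t=EWD_{t-1}$ with $W\in\mathcal W_j$ and $E\in GL_m(\mathcal R)$ diagonal. Conjugation by such diagonal matrices preserves $\mathcal W_j$. Moving them to the left gives (4). ∎

*Proof of Theorem 6.* We first work over $\mathcal R[\lambda_1,\dots,\lambda_f]$. Apply Lemma 13 to the factors $S$ of $\Pi$ from right to left, using each $\lambda_j$ once. This gives a polynomial matrix $\Pi'\sim\Pi$ whose determinant is a unit times $\prod_j(s-\lambda_j)$. If $d=0$, Lemma 12 with $D'=Q_0\Pi'$ finishes the proof.

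Otherwise, continue through $W_1,\dots,W_d$ with $\lambda=0$. This gives
$$W_t\cdots W_1\Pi\sim P_t\Pi',\qquad P_t=T_t\cdots T_1,\qquad\det P_t=s^t .$$
We choose the free parameters $b_i$ so that the following holds.

> (⋆) The rows of $P_t(0)$ other than row $j_t$ contain an invertible $(m-1)\times(m-1)$ submatrix.

For $t=1$ this is automatic. Suppose it holds for $t-1$, and put $i=j_{t-1}$ and $j=j_t$. If $i=j$, take $b=0$.

If $i\ne j$, then (⋆) and $\det P_{t-1}(0)=0$ show that the rows $y_l$ of $P_{t-1}(0)$ satisfy a relation $y_i=\sum_{l\ne i}\mu_ly_l$. Take $b_i=1-\mu_j$ and all other $b_l=0$. The rows of $P_t(0)$ other than row $j$ are then
$$y_j+\sum_{l\ne i,j}\mu_ly_l\qquad\text{and}\qquad y_l\quad(l\ne i,j).$$
They arise from the rows $y_l$, $l\neq i$, by an invertible transformation. This proves (⋆).

Put $P=P_d$ and $j=j_d$, and let $v$ be column $j$ of the adjugate of $P$. The ideal generated by the entries of $v$ contains $s^d$. By (⋆), it also contains a polynomial whose constant term is a unit. Hence $hv=1$ for some polynomial row $h$.

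Now adjoin the $q_i$, and let $w$ be the strictly proper part of $(q-s^d)hP^{-1}$. The row $wP$ is polynomial and linear in the $q_i$, and $w_j=(q-s^d)/s^d$. Therefore $P'=(I+e_jw)P$ is polynomial, $P'\sim P$, and
$$\det P'=(1+w_j)s^d=q .$$
Apply Lemma 12 to $D'=Q_0P'\Pi'\sim D$. The two sides of (2) agree up to a unit and are monic, so they are equal. Only one row of $D'$ depends on the $q_i$, and it does so affinely. The same then holds for $K$. ∎

### B. Proofs of Corollaries 7 and 8

For the 'only if' part of Corollary 7, substitute $q=\prod_{j>f}(s-\lambda_j)$ in (2). The 'if' part holds because feedback cannot move an uncontrollable eigenvalue.

For Corollary 8, note that $\bar G$ has no solid loop if $\mathcal A$ has no zero on its diagonal. When $f=0$, Theorem 6 gives $K=K_0+e_lk(q)$ for a row $k(q)$. Thus every polynomial can be assigned to each single-input pair $(A+BK_0,Be_l)$, and these pairs are controllable. ∎

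### C. Proof of Theorem 9

A coloring of $G$ is $1\to2,\ 2\to3,\ 6\to4,\ 5\to1$. A coloring of $\bar G$ is $4\to4,\ 6\to3,\ 3\to2,\ 5\to1$, and its first step is the only one available. This proves the first assertion.

For $\tau\in[-1,1]$ put $T_1=\tau$, $T_2=2\tau^2-1$, $T_3=4\tau^3-3\tau$, and
$$A=\begin{bmatrix}0&0&0&0\\1&-2\tau&1&0\\0&1&-2\tau&0\\0&0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\T_1&0\\T_2&1\\0&1\end{bmatrix}.$$
Suppose that $K$ is continuous in $\tau$ and that $A+BK$ never has a real eigenvalue. Identify the input space with $\mathbb C$ through $u\mapsto u_1+\mathrm iu_2$.

The kernel of $A$ is spanned by $e_4$ and $\xi=(4\tau^2-1,2\tau,1,0)^T$. Since $A+BK$ is nonsingular, $K$ is injective on this kernel. Hence $\operatorname{Im}(Ke_4/K\xi)$ has a constant sign $\varepsilon\in\{1,-1\}$.

Let $b$ be the first column of $B$. As $Ab=-T_3e_3$, the vectors $x(s)=sb+T_3e_4$ and $u(s)=(s^2,sT_3)^T$ satisfy $(sI-A)x=Bu$. Consider the complex quadratic
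$$\pi_\tau(s)=s^2+(\mathrm iT_3-Kb)s-T_3Ke_4 .$$
For real $s$ it equals $u(s)-Kx(s)$. At a real root we thus have $(sI-A-BK)x(s)=0$. This forces $x(s)=0$, so $s=0$ and $T_3=0$. The number of roots in the upper half-plane is therefore constant between the zeros $0,\pm\sqrt3/2$ of $T_3$.

At each of these zeros, $b=T_2\xi$ with $T_2\neq0$. The roots are then $0$ and $T_2K\xi$, and the latter is nonzero and hence non-real. Call their continuations $s_1(\tau)$ and $s_2(\tau)$. Since $s_1=-T_3Ke_4/s_2$, the sign of $\operatorname{Im}s_1$ near the zero is $-\varepsilon\operatorname{sign}(T_2T_3)$.

At all three zeros, $T_2T_3'=3$. As $\tau$ increases, the number of roots in the upper half-plane therefore changes three times by $-\varepsilon$. This is impossible for a quadratic. ∎

### D. Proof of Theorem 10

We will place an $f$-dimensional torus in a pattern class and attach a nonzero homology class to it. We then show that this class would vanish if a polynomial with too few real roots were continuously assignable.

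All homology and cohomology is rational. Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^f$ and $\Lambda=GL_2(\mathbb C)/GL_2(\mathbb R)$, and let $\Omega$ denote the based loop space. We use two standard facts.

* **(F1)** The space $\Lambda$ is homotopy equivalent to $U(2)/O(2)$, whose universal cover is $\mathbb R\times SU(2)/SO(2)=\mathbb R\times S^2$. So each component of $\Omega\Lambda$ is homotopy equivalent to $\Omega S^2$. Under concatenation, $H_*(\Omega S^2)$ is a polynomial algebra on one class of degree one. The ring $H^*(\Omega S^2)$ is generated in degrees one and two [18, Props. 3.22 and 3C.8, Thm. 4J.1].
* **(F2)** The inclusion $GL_2(\mathbb C)\subset GL_3(\mathbb C)$ is 4-connected, since $U(3)/U(2)=S^5$. So a map from a 2-complex to $\Omega GL_2(\mathbb C)$ is null-homotopic if it becomes so in $\Omega GL_3(\mathbb C)$.

For $\rho,\eta>0$, let $\Gamma_\eta$ be the polygonal path with vertices $\rho,\ \rho+\mathrm i\eta,\ -\rho+\mathrm i\eta,\ -\rho$. Let $\Phi_\theta(s)$, $\theta\in\mathbb T$, be a continuous family of real polynomial $2\times2$ matrices of bounded degree. If the family is invertible on a path $\Gamma$ with real endpoints, evaluation along $\Gamma$ defines a map
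$$\gamma(\Phi,\Gamma):\mathbb T\to\Omega\Lambda .$$
We call such a map *nondegenerate* if it is nonzero on $H_f$, or equivalently on $H^f$.

Put $\nu_j=(\cos\theta_j,\sin\theta_j)^T$, $M_j=I-2\nu_j\nu_j^T$ and $S=\operatorname{diag}(s,1)$.

**Lemma 15.** For $\Phi^0_\theta=\operatorname{diag}(s,s^{4f+2})M_1S\cdots M_fS$, the map $\gamma(\Phi^0,\Gamma_\eta)$ is nondegenerate for all $\rho,\eta>0$.

*Proof.* Deform the path to $s=e^{\mathrm it}$, $0\le t\le\pi$. Each factor that depends on $s$ then runs from $I$ to $J=\operatorname{diag}(-1,1)$. By a further homotopy, let these factors run one at a time, from left to right.

Write $O(\psi)$ for rotation by $\psi$, so that $JM_j=O(-2\theta_j)$. The resulting loop is a fixed loop followed by $\beta(\psi_1),\dots,\beta(\psi_f)$, where
$$\beta(\psi)(t)=O(\psi)\operatorname{diag}(e^{\mathrm it},1)\,GL_2(\mathbb R),\qquad\psi_j=-2(\theta_1+\dots+\theta_j).$$
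The map $\theta\mapsto\psi$ has nonzero degree. It remains to show that $(\beta_*[S^1])^f\ne0$.

The lift of $\beta(\psi)$ to the universal cover has $S^2$-component $O(\psi)\operatorname{diag}(e^{\mathrm it/2},e^{-\mathrm it/2})SO(2)$. This is the meridian at longitude $2\psi$. The meridians sweep the sphere twice, so $\beta_*[S^1]=\alpha\tau$. Here $\alpha\ne0$ is a degree one class of the identity component, and $\tau$ is the invertible degree zero class of a fixed loop. Conjugation by $\tau$ multiplies $\alpha$ by a nonzero scalar. Hence $(\alpha\tau)^f$ is a nonzero multiple of $\alpha^f\tau^f$, which is nonzero by (F1). ∎

**Lemma 16.** Let $\Delta=[-\rho,\rho]+\mathrm i[-\eta,\eta]$. Suppose that $\det\Phi_\theta=\chi_\theta\tilde\chi_\theta$, where $\tilde\chi_\theta$ has no root in $\Delta$, and $\chi_\theta$ is monic of degree $k\geq1$, continuous in $\theta$, with all roots in $(-\rho,\rho)$. If $\gamma(\Phi,\Gamma_\eta)$ is nondegenerate, then $k\ge f$.

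*Proof.* Let $\Sigma$ be the space of similarity classes of controllable pairs $(F,E)\in\mathbb R^{k\times k}\times\mathbb R^{k\times2}$ with the spectrum of $F$ in the interior of $\Delta$. It is a manifold of dimension $2k$, and the quotient map is a principal $GL_k(\mathbb R)$-bundle [10].

We first show that $H_l(\Sigma)=0$ for $l>k$. Write $E=[g_1\ \ g_2]$, and let $\Sigma_i$ be the set where the controllable subspace of $(F,g_1)$ has dimension $i$. The unions $\Sigma_0\cup\dots\cup\Sigma_i$ are closed. On $\Sigma_i$, use the basis
$$g_1,\dots,F^{i-1}g_1,\ g_2,\dots,F^{k-i-1}g_2 .$$
The coordinates of $F^ig_1$ and $F^{k-i}g_2$ parametrize $\Sigma_i$. They consist of $i$ free real numbers and two real monic polynomials, of degrees $i$ and $k-i$, with roots in the interior of $\Delta$. Scaling the roots to zero shows that $\Sigma_i$ is a contractible manifold of dimension $k+i$.

The compactly supported cohomology of each $\Sigma_i$ thus vanishes below degree $k$. By the long exact sequences for closed subsets, the same holds for $\Sigma$ with coefficients in its orientation system. Poincaré duality gives the claim.

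It now suffices to factor $\gamma(\Phi,\Gamma_\eta)$ through $\Sigma$ up to homotopy. By the Smith form, the space
$$\mathbb R[s]^2/\big(\Phi_\theta\mathbb R[s]^2+\chi_\theta\mathbb R[s]^2\big)$$
has dimension $k$. Let $F_\theta$ be multiplication by $s$ on it, and let $E_\theta$ be the quotient map restricted to constant vectors. This pair is controllable, with characteristic polynomial $\chi_\theta$. These spaces are the cokernels of a continuous family of constant rank maps on $(\mathbb R[s]/\chi_\theta)^2\cong\mathbb R^{2k}$. We therefore get a continuous map $\phi:\mathbb T\to\Sigma$.

Let $\Delta^+$ be the closed upper half of $\Delta$. The kernels of $[\,sI-F\ \ {-E}\,]$ form a complex rank two bundle on $\Sigma\times\Delta^+$. At $s=\rho$, projection to the input coordinates is a real trivialization. Extend this frame to a real frame over $[-\rho,\rho]$, and then to a complex frame over $\Delta^+$. Its input part $\Psi$ is invertible on $\Gamma_\eta$ and real at the endpoints. So $\Psi$ defines a map $\Sigma\to\Omega\Lambda$.

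The columns of $\Phi_\theta$ vanish in the quotient space. Hence $E_\theta\Phi_\theta=(sI-F_\theta)X_\theta$ for a polynomial matrix $X_\theta$. By (3), the kernel vectors $\begin{bmatrix}X_\theta\\ \Phi_\theta\end{bmatrix}$ differ from a polynomial kernel basis by a factor whose determinant is a nonzero constant times $\tilde\chi_\theta$. They are therefore a frame over $\Delta^+$. It follows that
$$\Phi_\theta(s)=\Psi(\phi(\theta),s)\,U(\theta,s),$$
where $U$ is continuous and invertible on $\mathbb T\times\Delta^+$, and real for real $s$. The homotopy $U(\theta,ts)$, $0\le t\le1$, deforms $U$ to a real matrix, which has no effect in $\Lambda$. This gives the factorization. ∎

*Proof of Theorem 10.* The proof has four steps.

**Step 1: the pattern.** Write $\nu_j=(\kappa_j,\sigma_j)^T$. Take the states $y,b_0$ and $c_{j-1},w_j,a_j,b_j,z_j$ for $j=1,\dots,f$. The inputs are $u_1=z_0$, $u_2=c_f$ and $u_3$. Consider
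$$\begin{aligned}
\dot y&=u_3,\qquad \dot b_0=c_0-y,\\
\dot c_{j-1}&=w_j-c_{j-1}-\kappa_jz_{j-1}-\sigma_jb_{j-1},\\
\dot w_j&=a_j-z_{j-1}+2\kappa_jw_j,\\
\dot a_j&=b_j-b_{j-1}+2\sigma_jw_j,\\
\dot b_j&=c_j-w_j-\kappa_ja_j-\sigma_jb_j,\\
\dot z_j&=a_j .
\end{aligned} \tag{6}$$
Mark the coefficients $\pm1$ by $*$, and those involving $\kappa_j$ or $\sigma_j$ by $?$. In addition, let $u_3$ enter every equation except that of $y$ with a $?$. All other entries are zero.

To color $G$, start with $y\to b_0$. For $j=1,\dots,f$, perform
$$c_{j-1}\to c_{j-1},\quad z_{j-1}\to w_j,\quad b_{j-1}\to a_j,\quad w_j\to b_j,\quad a_j\to z_j,$$
and finish with $u_3\to y$. To color $\bar G$, perform for $j=f,\dots,1$
$$z_j\to z_j,\quad c_j\to b_j,\quad b_j\to a_j,\quad a_j\to w_j,\quad w_j\to c_{j-1},$$
and finish with $c_0\to b_0$ and $u_3\to y$. The system is thus controllable, and Theorem 6 gives the 'if' part.

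In $\bar G$, only $w_j$ can color $c_{j-1}$. Since $w_j$ has a loop, it must turn black before $c_{j-1}$. This rules out $z_{j-1}\to w_j$, so $a_j$ must color $w_j$. Then $z_j$ can only color itself. Hence the self-coloring number is exactly $f$.

**Step 2: a torus of systems and its kernel basis.** Put $\xi_j=(z_j,b_j)^T$. Set $u_3=0$ and replace differentiation by $s$. The four middle equations of (6) express $w_j,a_j,b_j,c_j$ polynomially in $\xi_{j-1}$ and $c_{j-1}$. Modulo $s$ they give
$$\begin{bmatrix}a_j\\ b_j\end{bmatrix}\equiv M_j\xi_{j-1}-2\nu_jc_{j-1},\qquad c_j\equiv-c_{j-1}. \tag{7}$$
There is an equilibrium $(x^\circ,u^\circ)$, continuous in $\theta$, with $y=1$ and $u_3=0$. To find it, take $c_j=(-1)^j$, $a_j=0$ and $\xi_f=0$, and solve (7) backwards for the $\xi_{j-1}$.

Define $(A_\theta,B_\theta)\in\mathcal P$ by (6), but with the column of $u_3$ replaced by $x^\circ$. Then $\ker[\,sI-A_\theta\ \ {-B_\theta}\,]$ contains the degree one vector
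$$(x,u)=(x^\circ,\ u^\circ+se_3). \tag{8}$$
Its $y$-coordinate is $1$. It therefore extends any basis of the polynomial solutions with $y=u_3=0$ to a basis of the whole kernel.

We compute the solutions with $y=u_3=0$ block by block, starting from $v_0=\xi_0$ and $c_0=sb_0$. Suppose that the solutions of the first $j-1$ blocks are parametrized by $v_{j-1}\in\mathbb R[s]^2$, with $\xi_{j-1}\equiv v_{j-1}$ and $c_{j-1}\equiv0$ modulo $s$. By (7), the equation $sz_j=a_j$ is solvable exactly when $v_{j-1}=M_jSv'$ with $v'$ polynomial. In that case
$$\xi_j=S^{-1}(I+sY)Sv'$$
for a polynomial matrix $Y$. The matrix $S^{-1}(I+sY)S$ is polynomial, and its value at $s=0$ is upper unitriangular. Call this value $U_j^{-1}$, and put $v'=U_jv_j$. This restores the hypothesis for $j$.

We obtain two basis vectors, continuous in $\theta$, whose $\xi_0$-rows are $M_1SU_1\cdots M_fSU_f$. In the sequence $b_0,c_0,w_1,a_1,b_1,c_1,\dots,c_f$, each term is $s$ times its predecessor plus a constant combination of earlier variables, with $z_j=a_j/s$. Hence the $(u_1,u_2)$-rows of the two vectors are
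$$\hat D=\begin{bmatrix}1&0\\ g&h\end{bmatrix}M_1SU_1\cdots M_fSU_f, \tag{9}$$
where $g,h$ are Laurent polynomials and $h$ has leading term $s^{4f+1}$. Let $Z_\theta$ consist of these two vectors followed by (8).

**Step 3: the closed loop.** Suppose that a continuous $K$ assigns a polynomial $p$ with $r$ real roots. Partition
$$D_\theta=[\,-K(A_\theta,B_\theta)\ \ I\,]Z_\theta=\begin{bmatrix}D_{11}&D_{12}\\ D_{21}&\delta\end{bmatrix},$$
with $D_{11}$ of size $2\times2$. By (8), $D_{12}$ does not depend on $s$, and $\delta=s-\mu(\theta)$ with $\mu$ real and continuous. Put
$$\Phi_\theta=\delta D_{11}-D_{12}D_{21}.$$
By (3),
$$\det\Phi_\theta=\delta\det D_\theta=\epsilon(\theta)\,(s-\mu(\theta))\,p(s),\qquad\epsilon(\theta)\ne0. \tag{10}$$

The state part of a kernel vector is $(sI-A_\theta)^{-1}B_\theta$ times its input part. Hence $D_{11}=(I+O(1/s))\hat D$ and $D_{21}=O(1/s)\hat D$, so that
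$$\Phi_\theta=s\,(I+O(1/s))\hat D$$
uniformly in $\theta$. Take $\rho$ large, and in particular larger than $\max|\mu|$ and the moduli of the roots of $p$. On $\Gamma_\rho$, scale the $O(1/s)$ term to zero. In (9), likewise scale to zero $g$, the lower terms of $h$, and the off-diagonal entries of the $U_j$. These homotopies preserve invertibility and real endpoints, and they end at $\Phi^0$. By Lemma 15, $\gamma(\Phi,\Gamma_\rho)$ is nondegenerate.

**Step 4: removing the non-real poles.** Choose $\eta>0$ smaller than $\rho$ and than $|\operatorname{Im}\lambda|$ for every non-real root $\lambda$ of $p$. Let $C$ be the closed curve that follows $\Gamma_\rho$ and returns along $\Gamma_\eta$.

The $*$ entries of $(A_\theta,B_\theta)$ are constant, so the convex hull $\mathcal C$ of the torus lies in $\mathcal P$. The kernels of $[\,sI-A\ \ {-B}\,]$ have a continuous frame $Z^\circ$ over the contractible space $\mathcal C\times\mathbb C$. The matrix $D^\circ=[\,-K\ \ I\,]Z^\circ$ is invertible wherever $p(s)\ne0$, and
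$$D_\theta(s)=D^\circ(A_\theta,B_\theta,s)\,U(\theta,s)$$
with $U$ invertible on $\mathbb T\times\mathbb C$. Contract $\mathcal C$ to a point in the first factor, and contract $s$ to $\rho$ in the second. This shows that
$$\theta\mapsto D_\theta(s)D_\theta(\rho)^{-1},\qquad s\in C,$$
is null-homotopic in $\Omega GL_3(\mathbb C)$.

On $C$, the function $\delta$ takes values in the closed upper half-plane minus the origin, which is contractible. Block elimination deforms $D$ to $\operatorname{diag}(\delta^{-1}\Phi,\delta)$, and contracting $\delta$ to $1$ deforms this to $\operatorname{diag}(\Phi,1)$. By (F2), the map $\theta\mapsto\Phi_\theta(\cdot)\Phi_\theta(\rho)^{-1}$ is null-homotopic on the 2-skeleton of $\mathbb T$. As $\Phi_\theta(\rho)$ is real, the same is true of $\gamma(\Phi,C)$.

On the 2-skeleton, $\gamma(\Phi,\Gamma_\rho)$ is therefore homotopic to the concatenation of a fixed loop with $\gamma(\Phi,\Gamma_\eta)$. Restriction to the 2-skeleton is injective on $H^1$ and $H^2$, so these two maps from $\mathbb T$ agree on $H^1$ and $H^2$. By (F1), they agree on all cohomology. Thus $\gamma(\Phi,\Gamma_\eta)$ is nondegenerate.

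Lemma 16 and (10) now give $r+1\ge f$. Since $r\equiv5f+2\equiv f\pmod 2$, we conclude that $r\ge f$. ∎

## VII. Conclusions

The two colorings that certify strong structural controllability also produce a pole placement formula for the whole pattern class. The formula requires one real pole for each self-coloring in the second test and leaves the rest of the characteristic polynomial free. For every value of the self-coloring number there are systems in which no continuous static gain can assign more.

The parity case in Remark 11 remains open. Other natural problems are to determine the continuously assignable polynomials of an individual pattern, and the least order of a dynamic compensator that removes the obstruction.
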